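# Existence of Stationary Equilibria in Two-Player General-Sum Stochastic Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary Stackelberg equilibrium (SSE) of a stochastic Stackelberg game is a stationary leader policy that is optimal from every state against a best-responding follower. It need not exist. We give a necessary and sufficient condition for an SSE to exist for every leader reward. The condition does not depend on the leader's discount rate, and for almost every non-myopic follower it holds only if the leader cannot influence the follower at all. We also show that large random games do not even have approximate SSEs. For a given game, we prove that deciding existence is complete for polynomial-length adaptive sequences of exact nonconvex optimizations. In particular, the problem is $\mathrm P^{\exists\mathbb R}$-hard and lies in $\exists\forall\mathbb R\cap\forall\exists\mathbb R$. Hardness holds even for a myopic leader. It follows from a universality theorem for the Pareto front of the leader's value functions.

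## 1 Introduction

In a discounted Markov decision process (MDP), one stationary policy maximizes the expected return from all initial states. Value iteration and policy iteration rely on this fact: they improve decisions state by state and never have to trade one state against another.

In a stochastic game, several agents control the process and each has its own reward (Shapley, 1953). In a stochastic Stackelberg game (SSG), a *leader* announces a policy and a *follower* responds optimally. The counterpart of an optimal policy is a stationary Stackelberg equilibrium (SSE), in which the leader's stationary policy is best from every state. For instance, the operator of an online service would like one configuration that is most profitable wherever a user enters the service.

The obstacle is the time inconsistency of Kydland and Prescott (1977). The leader's action at a state earns a reward there, and it also acts as a promise or a threat at the states that lead there. These two roles can conflict, so an SSE may fail to exist (Bucarey et al., 2022).

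Kudo and Akimoto (2024) therefore ask for an algorithm that finds an SSE when there is one, and a Pareto-optimal policy otherwise. Their policy iteration reaches the Pareto front when the leader is myopic, and they ask for an efficient, state-wise update. We address the questions underlying this program: when does an SSE exist, and how hard is it to tell?

### 1.1 Main Contributions

First, we characterize the followers against which an SSE exists for every leader reward (Theorem 1). Existence for all rewards at a single discount rate forces a state-wise Bellman equation at every discount rate. Consequently, the two known conditions, a myopic follower or leader-controlled transitions, are the only conditions on the dynamics that guarantee existence (Corollary 1).

Second, we show that nonexistence is typical. For almost every non-myopic follower, existence is guaranteed only if the best response is the same for all leader policies (Theorem 2). In a large random game, every stationary policy loses a constant amount at a constant fraction of the states (Theorem 3).

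Third, we determine the complexity of deciding existence in a given game (Theorem 5). The proof shows that every compact semialgebraic antichain is a Pareto front (Theorem 4). It also shows that an efficient update of the kind requested by Kudo and Akimoto is impossible in general unless $\mathrm P=\mathrm{NP}$ (Corollary 2).

## 2 Preliminaries

### 2.1 Markov Decision Process

We write $v\succcurlyeq v'$ if $v(s)\ge v'(s)$ for all states $s$, and $v\succ v'$ if in addition $v\ne v'$. Consider a stationary policy with transition matrix $P$, reward vector $r$ and discount rate $\gamma\in[0,1)$. Its value function is $V=Dr$, where $D=(I-\gamma P)^{-1}$. We use three standard facts.

* **(F1)** If $v\succcurlyeq r+\gamma Pv$, then $v\succcurlyeq V$. Strict inequality at a state in the hypothesis gives strict inequality there in the conclusion.
* **(F2)** For $s\ne t$, we have $D(s,t)\le\gamma D(t,t)$, because reaching $t$ from $s$ takes at least one step.
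* **(F3)** Suppose that at each state $t$ the policy plays a convex combination of distributions from a finite set $X_t$. Then $V$ is a convex combination of the value functions of policies that play an element of $X_t$ at each $t$.

Fact (F3) is the line theorem of Dadashi et al. (2019), applied one state at a time. It follows from Cramer's rule: the numerators and the positive denominator $\det(I-\gamma P)$ are affine in the distribution used at any one state.

### 2.2 Computation over the Reals

The classes $\exists\mathbb R$, $\forall\mathbb R$, $\exists\forall\mathbb R$ and $\forall\exists\mathbb R$ consist of the problems that reduce in polynomial time to deciding real sentences with the indicated quantifier blocks. They lie in PSPACE, and $\mathrm{NP}\subseteq\exists\mathbb R$ (see Schaefer and Štefankovič, 2022).

A *system* is a finite list of polynomial inequalities $q\le0$ whose variables range over $[0,1]$. Coefficients are rational unless stated otherwise, and exponents are written in unary. Feasibility of quadratic systems is $\exists\mathbb R$-complete, by rescaling the problem ETR-INV of Abrahamsen et al. (2022). By repeated squaring, a system of size polynomial in $\log k$ can force a variable to equal $2^{-k}$.

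We use quantifier elimination in the following form (Basu et al., 2006, Theorem 14.16).

* **(F4)** There is an integer constant $C$ with the following property. Put $E=2^{L^C}$. Every formula of length at most $L$ with at most two quantifier blocks is equivalent to a Boolean combination of sign conditions on integer polynomials of degree less than $E$, with coefficients of absolute value at most $2^E$.

By Cauchy's bound, the nonzero roots of a nonzero univariate polynomial with such coefficients have modulus strictly between $2^{-E-1}$ and $2^{E+1}$.

## 3 Problem Setting

An SSG consists of a finite state space $\mathcal S$, finite action sets $\mathcal A$ and $\mathcal B$, transition distributions $p(s,a,b)\in\Delta(\mathcal S)$, rewards $r_A,r_B$ on $\mathcal S\times\mathcal A\times\mathcal B$, and discount rates $\gamma_A,\gamma_B\in[0,1)$. The leader is $A$ and the follower is $B$. We assume $|\mathcal A|,|\mathcal B|\ge2$. We extend $p$, $r_A$ and $r_B$ linearly to mixed leader actions $x\in\Delta(\mathcal A)$.

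A leader policy is a map $f:\mathcal S\to\Delta(\mathcal A)$, and a follower policy is a map $g:\mathcal S\to\mathcal B$. Their value functions are $V_A^{fg}$ and $V_B^{fg}$. Given $f$, the follower faces an MDP with optimal value $W^f=\max_gV_B^{fg}$ and optimal action sets

$$R(s,f)=\operatorname*{argmax}_{b}\ \bigl[r_B(s,f(s),b)+\gamma_B\,p(s,f(s),b)\cdot W^f\bigr].$$

The policy $g$ is a *best response* to $f$ if $g(s)\in R(s,f)$ for all $s$, or equivalently if $V_B^{fg}=W^f$. Since $W^f$ is continuous in $f$, the set of best-response pairs is compact.

We consider two tie-breaking rules. Each determines a set $\mathcal G$ of *admissible pairs*.

* Under the *strong* rule of Bucarey et al. (2022), ties favor the leader, and $\mathcal G$ contains all best-response pairs.
* Under the *ordered* rule, $\mathcal B$ has a fixed order, and $(f,g)\in\mathcal G$ if each $g(s)$ is the first element of $R(s,f)$. This is an instance of the deterministic tie-breaking of Kudo and Akimoto (2024).

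Statements hold for both rules unless one is named. Put $V_A^{f\dagger}=\max\{V_A^{fg}:(f,g)\in\mathcal G\}$. One $g$ attains this maximum at all states, since under the strong rule it is the value of an MDP with action sets $R(s,f)$.

**Definition 1 (SSE and Pareto front).** Let $V_A^*(s)=\sup_fV_A^{f\dagger}(s)$. A policy $f$ is an *SSE* if $V_A^{f\dagger}=V_A^*$. Let $\mathcal V$ be the set of all value functions $V_A^{f\dagger}$. The *Pareto front* $\mathcal{PV}$ is the set of $\succcurlyeq$-maximal points of the closure of $\mathcal V$.

Thus an SSE exists if and only if one admissible pair is at least as good for the leader as every other, at every state.

## 4 Related Work

Bucarey et al. (2022) give games without SSEs and prove existence for several classes. Their main class, games with a myopic follower strategy, covers the cases where $\gamma_B=0$ or the transitions do not depend on $b$. Kudo and Akimoto (2024) introduce $\mathcal{PV}$ and observe that an SSE exists exactly when $\mathcal{PV}$ is a single attained point. Bressan and Jiang (2020) prove generic existence of a different, self-consistent equilibrium in continuous time for extreme discount rates. To our knowledge, neither a converse to the sufficient conditions nor the complexity of deciding existence was known.

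Previous complexity results concern optimization from a fixed initial state. Letchford et al. (2012) prove hardness of optimal commitment, and Dibangoye et al. (2025) prove NP-hardness for deterministic memoryless leaders. Hansen and Sølvsten (2020) encode polynomial constraints in stationary Nash equilibria of multiplayer stochastic games, and Datta (2003) proves a universality theorem for Nash equilibria. Theorem 4 belongs to this line of work. Our complexity class and the use of lexicographic maxima are modeled on Krentel's (1988) description of $\mathrm P^{\mathrm{NP}}$.

The closest structural results are on robust MDPs. Grand-Clément et al. (2024) show that dynamic programming is valid for all rewards and all discount rates exactly when a *simultaneous solvability property* holds. Uniformly optimal robust policies are characterized in the same spirit (Grand-Clément, 2026; see also arXiv:2612.31397). Property (M) in Appendix B is the analogue of their property. They obtain its necessity by choosing the discount rate zero. In our setting the discount rate is fixed and may be close to one, and Lemma 1 supplies the missing step.

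## 5 Conditions for Existence

### 5.1 A Necessary and Sufficient Condition

Fix the transitions and the follower, that is, $(p,r_B,\gamma_B)$. Let $K(s,b)\subseteq\Delta(\mathcal A)$ be the closed convex hull of

$$\{f(s):(f,g)\in\mathcal G,\ g(s)=b\}.$$

These are the mixed actions with which the leader can elicit $b$ at $s$, given suitable choices at the other states.

**Definition 2 (Local follower).** The follower is *local* if $b\in R(s,f)$ for all $s$, $b$ and $f$ such that $f(s)$ is an extreme point of $K(s,b)$.

In words, the extreme ways of eliciting an action work regardless of what the leader does elsewhere.

**Theorem 1.** *Consider the following statements.*

* *(a) For some $\gamma_A\in[0,1)$, an SSE exists for every $r_A$.*
* *(b) For every $\gamma_A\in[0,1)$ and every $r_A$, an SSE exists, and $V_A^*$ is the unique solution of*
$$v(s)=\max_{b}\ \max_{x\in K(s,b)}\ \bigl[r_A(s,x,b)+\gamma_A\,p(s,x,b)\cdot v\bigr].\tag{1}$$
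* *(c) The follower is local.*

*Under the strong rule, all three are equivalent. Under the ordered rule, (a) and (b) are equivalent and imply (c).*

The myopic leader is therefore the decisive case. If some reward leaves a myopic leader without an SSE, the same is true for a leader with any discount rate. The proof, in Appendix B, rests on the following converse of Bellman's principle, which holds for an arbitrary class of policies.

**Lemma 1.** *Fix $\gamma\in[0,1)$. Let $\Pi$ be a set whose elements $\pi$ have stochastic matrices $P_\pi$ and uniformly bounded cost vectors $c_\pi\succcurlyeq0$, with $\inf_\pi c_\pi(t)=0$ for each $t$. Put $D_\pi=(I-\gamma P_\pi)^{-1}$. Suppose that for every $\lambda\in[0,1]^{\mathcal S}$, some $\pi$ minimizes $\sum_tD_\pi(s,t)\lambda_tc_\pi(t)$ simultaneously for all $s$. Then $c_\pi=0$ for some $\pi$.*

The idea is to switch on the cost of one state $t$ gradually. Because one policy is optimal from all states at each moment, the loss at any other state grows at most $\gamma$ times as fast as the loss at $t$. This cannot hold for two different choices of $t$ unless there is no loss. The details are in Appendix A.

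**Corollary 1.** *Fix $p$, $\gamma_A$ and $\gamma_B$, and use the strong rule. An SSE exists for all $(r_A,r_B)$ if and only if $\gamma_B=0$ or $p(s,a,b)$ does not depend on $b$.*

The "if" direction is due to Bucarey et al. (2022). The converse is proved in Appendix C.

### 5.2 Typical Games

Locality allows the follower's response to vary with the leader's action. For a non-myopic follower, this requires a coincidence in the rewards.

**Theorem 2.** *Fix $\gamma_A\in[0,1)$, $\gamma_B\in(0,1)$, and transitions with $p(s,a,b)\ne p(s,a,c)$ whenever $b\ne c$. For Lebesgue-almost every $r_B$, an SSE exists for every $r_A$ if and only if a single policy $g_0$ is the unique best response to all leader policies.*

The proof is in Appendix D. Under the strong rule, the rewards $r_A$ without an SSE form an open set, because $\mathcal G$ is compact and a limit of uniformly optimal pairs is uniformly optimal. Hence nonexistence has positive probability as soon as a generic follower can be influenced. In large games this probability tends to one, and the failure has constant size.

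**Theorem 3.** *Fix $\mathcal A$, $\mathcal B$, $\gamma_A\in[0,1)$ and $\gamma_B\in(0,1)$. Draw a game with $n$ states by choosing all rewards uniformly from $[0,1]$ and all transition distributions uniformly from $\Delta(\mathcal S)$, independently. There is a constant $c>0$ such that, with probability tending to one as $n\to\infty$,*

$$\frac1n\sum_s\bigl(V_A^*(s)-V_A^{f\dagger}(s)\bigr)\ge c\qquad\text{for every }f.$$

At a constant fraction of the states, the leader can buy the follower's cooperation by correlating her behavior elsewhere with that state's transition distribution. One policy cannot be correlated with many independent distributions at once. The proof is in Appendix E.

## 6 Deciding Existence

### 6.1 Universality of the Pareto Front

We now fix both rewards. For $U\subseteq[0,1]^d$, put

$${\downarrow}U=\{0\}\cup\{y\in[0,1]^d: u\succcurlyeq y\text{ for some }u\in U\}.$$

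**Theorem 4.** *Fix $\gamma_A\in[0,1)$ and $\gamma_B\in(0,1)$. Let $U\subseteq[0,1]^d$ be a coordinate projection of the solution set of a system, with real coefficients allowed. There is a game with $|\mathcal A|=2$ and $|\mathcal B|=3$, absorbed within four steps, such that*

$$\mathcal V={\downarrow}U\times\{0\}.$$

*For rational data, the game is constructed in polynomial time. In particular, every nonempty compact semialgebraic subset of $[0,1]^d$ with no two comparable points is a Pareto front, up to coordinates that are identically zero.*

In the construction, the leader's probabilities encode a real vector, and the follower can challenge any constraint that this vector violates. Multiplication comes from the determinant of a $2\times2$ matrix game. The proof is in Appendix F.

### 6.2 Completeness

Testing for an SSE means comparing exact optimal values, which are algebraic numbers of possibly exponential degree. The matching model of computation is a program in which every instruction is an exact global maximization, and earlier answers may be used as coefficients.

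**Definition 3.** An *optimization chain* is a list of systems $\Phi_1,\dots,\Phi_m$, where $\Phi_i$ involves $z_1,\dots,z_i$ and its own auxiliary variables. Its output $z^*$ is defined recursively. The number $z_i^*$ is the largest value of $z_i$ in a solution of $\Phi_i$ with $z_j=z_j^*$ for all $j<i$, and it is $0$ if there is no such solution. A language belongs to $\mathrm{Opt}\mathbb R$ if a polynomial-time algorithm maps its members to chains with $z_m^*=1$ and all other words to chains with $z_m^*=0$.

**Theorem 5.** *Deciding whether a game with rational data has an SSE is $\mathrm{Opt}\mathbb R$-complete under polynomial-time many-one reductions. It remains so for any fixed rational $\gamma_A\in[0,1)$ and $\gamma_B\in(0,1)$, with $|\mathcal A|=2$ and $|\mathcal B|=3$. Moreover,*

$$\mathrm P^{\exists\mathbb R}\subseteq\mathrm{Opt}\mathbb R\subseteq\exists\forall\mathbb R\cap\forall\exists\mathbb R.$$

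One existence question can thus replace polynomially many adaptive queries to the existential theory of the reals. Unless $\exists\mathbb R=\forall\mathbb R$, neither existence nor nonexistence has short, efficiently checkable certificates, even if certificates may contain real numbers. The threshold in $\gamma_B$ is sharp: under the strong rule, the answer is always yes when $\gamma_B=0$.

Knowing that an SSE exists does not make it easy to find. The algorithm of Kudo and Akimoto continues from $f'$ exactly when some $f$ satisfies $Q_A^{f'\dagger}(\cdot,f)\succ V_A^{f'\dagger}$. Here

$$Q_A^{f'\dagger}(s,f)=r_A(s,f(s),g(s))+\gamma_A\,p(s,f(s),g(s))\cdot V_A^{f'\dagger},$$

and $g$ is the follower's response to $f$.

**Corollary 2.** *Fix rational $\gamma_A\in[0,1)$ and $\gamma_B\in(0,1)$. Deciding whether such an $f$ exists is $\exists\mathbb R$-hard, even in games that have an SSE. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a rational policy whose value function is within $1/2$ of $\mathcal{PV}$ in the maximum norm, even in games that have a rational SSE.*

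Both results are proved in Appendix G.

## 7 Limitation and Future Work

We characterized when an SSE is guaranteed, showed that it typically does not exist, and classified the problem of detecting it. These results support replacing the SSE by the Pareto front, and they show that no general efficient method reaches that front unless $\mathrm P=\mathrm{NP}$.

Several questions remain. First, we do not know whether $\mathrm{Opt}\mathbb R=\mathrm P^{\exists\mathbb R}$. Binary search does not settle this, since distinct optimal values can be doubly exponentially close. Second, the games of Theorem 4 use exact indifference of the follower, and the complexity for perturbed games may be lower. Third, Theorem 3 treats dense transitions only. Finally, Theorem 1 quantifies over all leader rewards. Classes such as team games, where $r_A$ is tied to $r_B$, need a separate analysis.

## Appendix A. Proof of Lemma 1

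Let $L_\lambda(s)=\min_\pi\sum_tD_\pi(s,t)\lambda_tc_\pi(t)\ge0$. For $T\subseteq\mathcal S$, write $L_T$ for the case $\lambda=\mathbf 1_T$. We prove $L_T=0$ by induction on $|T|$. For $|T|\le1$, this follows from $D_\pi(s,t)\le1/(1-\gamma)$ and $\inf_\pi c_\pi(t)=0$.

Let $|T|\ge2$ and $t\in T$. For an integer $N$ and $0\le k\le N$, put

$$\lambda^k=\mathbf 1_{T\setminus\{t\}}+\tfrac kN\mathbf 1_{\{t\}},\qquad L^k=L_{\lambda^k}.$$

Let $\pi_k$ be a simultaneous minimizer for $\lambda^k$, and let $d_k=D_{\pi_k}(t,t)c_{\pi_k}(t)$. Evaluating $\pi_k$ at $\lambda^{k+1}$ and using (F2) gives

$$L^{k+1}(s)\le L^k(s)+\gamma d_k/N\qquad(s\ne t,\ 0\le k<N).$$

Evaluating the same $\pi_k$ at $\lambda^{k-1}$ gives

$$d_k/N\le L^k(t)-L^{k-1}(t)\qquad(1\le k\le N).$$

By induction, $L^0=0$. Summing both families of inequalities yields

$$L_T(s)\le\frac\gamma N\sum_{k=0}^{N-1}d_k\le\gamma L_T(t)+\frac{\gamma d_0}N.$$

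The number $d_0$ is bounded independently of $N$. Hence $L_T(s)\le\gamma L_T(t)$ for all $t\in T$ and $s\ne t$.

Choose $s$ maximizing $L_T$, and then $t\in T\setminus\{s\}$. We obtain $\max L_T\le\gamma\max L_T$, so $L_T=0$.

Finally, a simultaneous minimizer for $T=\mathcal S$ satisfies $D_\pi c_\pi=0$, so $c_\pi=0$. ∎

## Appendix B. Proof of Theorem 1

Consider the following property, which says that a myopic leader always has an SSE.

> **(M)** For every reward function $r$, some $(f,g)\in\mathcal G$ maximizes $r(s,f(s),g(s))$ over $\mathcal G$ simultaneously for all $s$.

**(a) implies (M).** Let $h(s)=\sup_{\mathcal G}r(s,f(s),g(s))$. Apply Lemma 1 with $\Pi=\mathcal G$, $\gamma=\gamma_A$ and $c_{fg}(s)=h(s)-r(s,f(s),g(s))$. Its hypothesis is the existence of an SSE for each reward $r_A(s,a,b)=\lambda_s(r(s,a,b)-h(s))$. Its conclusion is (M).

**(M) implies (b).** The right side of (1) is a contraction, so it has a unique fixed point $v$. By (F1), $v\succcurlyeq V_A^{fg}$ for all $(f,g)\in\mathcal G$. Apply (M) to $r=r_A+\gamma_A\,p\cdot v$. A linear function has the same supremum on a set and on its closed convex hull. The resulting pair therefore attains the maximum in (1) at every state, and its value function is $v$. This proves (b), which clearly implies (a).

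**(M) implies (c).** Call $(f,g)$ an *extreme selection* if $f(s)$ is an extreme point of $K(s,g(s))$ for every $s$. We first show that every extreme selection is a best-response pair.

Suppose that each $f(s)$ is an exposed point of $K(s,g(s))$. Affine functions on the simplex are linear. We can therefore choose $r(s,\cdot,g(s))$ to be zero at $f(s)$ and negative on the rest of $K(s,g(s))$. Set $r(s,\cdot,b)=-1$ for $b\ne g(s)$. The supremum of this reward over $\mathcal G$ is zero at every state, so the pair given by (M) must be $(f,g)$.

By Straszewicz's theorem, every extreme point of a compact convex set is a limit of exposed points (Rockafellar, 1970, Theorem 18.6). The best-response pairs form a closed set, so they include all extreme selections.

Now let $f$ be any policy for which $x=f(s)$ is an extreme point of $K(s,b)$. Choose $g$ with $(f,g)\in\mathcal G$, and let $g'$ agree with $g$ except that $g'(s)=b$. For $t\ne s$, write $f(t)\in K(t,g(t))$ as a convex combination of extreme points.

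By (F3), $w=V_B^{fg'}$ is a convex combination of vectors $w^j=V_B^{f^jg'}$, where each $(f^j,g')$ is an extreme selection with $f^j(s)=x$. These are best-response pairs, so

$$r_B(s,x,g(s))+\gamma_B\,p(s,x,g(s))\cdot w^j\le w^j(s).$$

The same inequality holds for $w$. At all other states, $w$ satisfies the evaluation equation of $(f,g)$. By (F1), $w\succcurlyeq V_B^{fg}=W^f$. Hence $g'$ is a best response, and $b\in R(s,f)$.

**(c) implies (M) under the strong rule.** At each state, choose $b=g(s)$ and an extreme point $x=f(s)$ of $K(s,b)$ that together maximize $r(s,x,b)$. By locality, $(f,g)$ is a best-response pair, so it belongs to $\mathcal G$. ∎

## Appendix C. Proof of Corollary 1

**Lemma 2.** *Let $\gamma\in(0,1)$, $s\in\mathcal S$, and let $q\ne q'$ be distributions on $\mathcal S$. There is $u\in\mathbb R^{\mathcal S}$ with $u(s)=\gamma\,q\cdot u\ne\gamma\,q'\cdot u$.*

*Proof.* The functionals $u(s)-\gamma q\cdot u$ and $u(s)-\gamma q'\cdot u$ are distinct, and both equal $1-\gamma$ at $u=\mathbf 1$. They are therefore linearly independent. ∎

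Suppose that $\gamma_B=0$ or that $p$ does not depend on $b$. Then $R(s,f)=\operatorname{argmax}_br_B(s,f(s),b)$, so the follower is local and Theorem 1 applies.

Conversely, suppose that $\gamma_B>0$ and $p(s,a,b)\ne p(s,a,c)$. Take $u$ from Lemma 2 with $q=p(s,a,b)$ and $q'=p(s,a,c)$. Choose deterministic policies $f,f'$ that both play $a$ at $s$ and differ at every other state. Set

$$r_B(t,f'(t),b')=u(t)-\gamma_B\,p(t,f'(t),b')\cdot u\qquad(t\ne s,\ b'\in\mathcal B),$$

and let $r_B$ vanish elsewhere.

Against $f$, all follower rewards are zero. The vertex $a$ therefore belongs to both $K(s,b)$ and $K(s,c)$, and it is extreme in both. Locality would give $b,c\in R(s,f')$.

Every $g$ with $g(s)=b$ has value $u$ against $f'$, so $b\in R(s,f')$ gives $W^{f'}=u$. Then $c\in R(s,f')$ gives $u(s)=\gamma_B\,q'\cdot u$, a contradiction. The follower is not local, and by Theorem 1 some $r_A$ has no SSE. ∎

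## Appendix D. Proof of Theorem 2

If $g_0$ is always the unique best response, the leader faces an MDP, and an SSE exists. We prove the converse.

**The exceptional set.** For $c\ne g(s)$, define

$$\Gamma(f,g,s,c)=r_B(s,f(s),c)+\gamma_B\,p(s,f(s),c)\cdot V_B^{fg}-V_B^{fg}(s).$$

This is a linear functional of $r_B$. It is nonzero, because the coefficient of $r_B(s,a,c)$ is $f(a\mid s)$. The policy $g$ is a best response to $f$ exactly when all these functionals are nonpositive. We exclude $r_B$ in three cases.

1. $\Gamma(f,g,s,c)=0$ for some deterministic $f$ and some $g,s,c$.
2. For some $g$, the vector $r_B$ lies on the boundary of the convex set $C_g$ of rewards for which $g$ is a best response to every $f$.
3. $\Gamma(f,g,s,c)=\Gamma(f',g',s,c')=0$ for some data of the following kind. The point $x=f(s)=f'(s)$ is interior to an edge of $\Delta(\mathcal A)$. The policies $f$ and $f'$ are deterministic and different at every other state. Finally, $g(s)=g'(s)=b\notin\{c,c'\}$.

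The first two cases define null sets. In the third case, fix all discrete data, so that only $x$ varies along its edge. The difference $p(s,x,b)-p(s,x,c)$ is affine in $x$ and nonzero at the vertices, so it vanishes for at most one $x$.

For any other $x$, take $u$ from Lemma 2 with $q=p(s,x,b)$ and $q'=p(s,x,c)$. Consider the reward that equals $u(t)-\gamma_B\,p(t,f(t),g(t))\cdot u$ at $(t,f(t),g(t))$ for $t\ne s$, and zero elsewhere. For this reward, $V_B^{fg}=u$ and $V_B^{f'g'}=0$. The first functional is nonzero there and the second is zero, so the two are linearly independent.

Thus the excluded rewards lie in at most one hyperplane together with a one-parameter semialgebraic family of subspaces of codimension two. This set has codimension at least one and is null.

Now let $r_B$ be nonexceptional, and suppose that an SSE exists for every $r_A$. By Theorem 1, the follower is local.

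**Step 1: the response is constant on edges.** Suppose that some $K(s,b)$ has an extreme point $x$ interior to an edge. Let $f$ be any policy with $f(s)=x$. By locality, $b\in R(s,f)$. If $b$ were the only optimal action, it would remain so when $x$ moves slightly in either direction along the edge. This contradicts extremality. Hence every such $f$ produces a tie between $b$ and another action, which puts $r_B$ in case 3. So no such $x$ exists.

The intersection of $K(s,b)$ with an edge is a face of $K(s,b)$. It is therefore empty, a vertex, or the whole edge. The finitely many sets $K(s,b)$ cover the edge, so one of them contains it.

By locality and the exclusion of case 1, each vertex belongs to exactly one $K(s,b)$. Hence a single set $K(s,g_0(s))$ contains all edges, and no other $K(s,c)$ meets an edge. This defines $g_0$. Every admissible response plays $g_0(s)$ whenever $f(s)$ lies on an edge.

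**Step 2: mixing at one state.** Let $f$ be deterministic outside $s$. Put $x=f(s)$ and $b=g_0(s)$, and suppose that $b\notin R(s,f)$. An admissible response $g$ then agrees with $g_0$ outside $s$ and plays some $c\ne b$ at $s$. Let

$$w=V_B^{fg},\qquad Q(y,b')=r_B(s,y,b')+\gamma_B\,p(s,y,b')\cdot w.$$

We have $Q(x,b)<w(s)=Q(x,c)$. Minimize $Q(\cdot,b)$ over the polytope $\{y\in\Delta(\mathcal A):Q(y,c)=w(s)\}$. The minimum is attained at a vertex $y$ of this polytope, and $y$ lies on an edge of the simplex.

Let $f'$ be $f$ with $y$ in place of $x$. Then $V_B^{f'g}=w$, while (F1) gives $V_B^{f'g_0}(s)<w(s)$. But $g_0$ is a best response to $f'$ by Step 1. This contradiction shows that $g_0$ is a best response to $f$.

**Step 3: arbitrary policies.** Fix any $f$ and $s$. By (F3), $V_B^{fg_0}$ is a convex combination of vectors $V_B^{f^jg_0}$, where $f^j(s)=f(s)$ and $f^j$ is deterministic elsewhere. Step 2 gives $\Gamma(f^j,g_0,s,c)\le0$, and hence $\Gamma(f,g_0,s,c)\le0$.

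Thus $r_B\in C_{g_0}$. Since case 2 is excluded, $r_B$ is an interior point of $C_{g_0}$. Every functional $\Gamma(f,g_0,s,c)$ is nonzero, so it is strictly negative at $r_B$. Hence $g_0$ is the unique best response to every $f$. ∎

## Appendix E. Proof of Theorem 3

Write $\bar v=\frac1n\sum_sv(s)$ and $\|v\|^2=\frac1n\sum_sv(s)^2$. The symbol $o(1)$ denotes a quantity that tends to zero in probability. All value functions are bounded by a constant. A uniform point of $\Delta(\mathcal S)$ can be written as $(X_t/\sum_uX_u)_t$, where the $X_t$ are independent standard exponential variables.

**Step 1: estimates uniform over policies.** Let $M$ be the matrix with rows $p(s,a,b)-\frac1n\mathbf 1$. Its $O(n)$ rows are independent and centered, with covariance $(I-\frac1n\mathbf 1\mathbf 1^\top)/(n(n+1))$. The off-diagonal entries of $MM^\top$ therefore have second moment $O(n^{-3})$. The diagonal entries have second moment $O(n^{-2})$, since each transition probability has fourth moment $O(n^{-4})$. Hence

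$$\mathbb E\|M\|_{\mathrm{op}}^4\le\mathbb E\|MM^\top\|_F^2=O(1/n).$$

With probability tending to one, $\|M\|_{\mathrm{op}}\le n^{-1/5}$. Put $\eta=n^{-1/10}$. On this event, for every value function $v$, all but $O(n^{4/5})$ states $s$ satisfy $|p(s,a,b)\cdot v-\bar v|\le\eta/3$ for all $a,b$.

This has two consequences, both uniform in $(f,g)$. First, with $\rho_i(s)=r_i(s,f(s),g(s))$, the evaluation equation and its average over states give

$$\Bigl\|V_i^{fg}-\rho_i-\tfrac{\gamma_i}{1-\gamma_i}\bar\rho_i\mathbf 1\Bigr\|=o(1)\qquad(i\in\{A,B\}).\tag{2}$$

Second, if $g$ is a best response to $f$, then at all but $o(n)$ states,

$$r_B(s,f(s),g(s))>\max_br_B(s,f(s),b)-\eta.\tag{3}$$

**Step 2: what one policy can achieve.** For real $\xi$, let $m_\xi(s)$ be the maximum of $r_A(s,x,b)$ over the pairs $(x,b)$ such that

$$r_B(s,x,b)\ge r_B(s,x,b')+\xi\qquad\text{for all }b'\ne b.$$

Set $m_\xi(s)=0$ if there is no such pair.

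Almost surely, $m_\xi(s)\to m_0(s)$ as $\xi\to0$. For $\xi\uparrow0$, this follows from compactness. For $\xi\downarrow0$, consider

$$\max_x\min_{b'\ne b}\,[r_B(s,x,b)-r_B(s,x,b')].$$

It is almost surely nonzero, because adding a constant to column $b$ shifts it by that constant. By concavity of the inner minimum, an action that is optimal at $x$ is then strictly optimal at points arbitrarily close to $x$.

Put $\mu=\mathbb E\,m_0(s)$ and $\kappa=\gamma_A\mu/(1-\gamma_A)$. By bounded convergence, $\|m_{\pm\eta}-m_0\|=o(1)$, and by the law of large numbers, $\bar m_0=\mu+o(1)$. From (2) and (3),

$$\sup_f\overline{V_A^{f\dagger}}\le\mu+\kappa+o(1).\tag{4}$$

A *plan* assigns a pair $(x_t,b_t)$ to each state. Suppose that the leader plays $x_t$, and that $b_t$ has an immediate-reward margin of at least $\eta$ at all but $o(n)$ states. By (3), every best response follows the plan at all but $o(n)$ states. Hence (2) holds with the planned rewards in place of $\rho_i$.

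The *baseline plan* attains $m_\eta(t)$ wherever that problem is feasible, and its choice at $t$ depends only on the rewards at $t$. Its policy $f^0$ satisfies

$$\|V_A^{f^0\dagger}-m_0-\kappa\mathbf 1\|=o(1).\tag{5}$$

**Step 3: a policy tailored to one state.** Fix distinct actions $a_1,a_2$ and $b_1,b_2$, and put $\delta=(1-\gamma_A)/4$. Call a state $t$ *flexible* if

* all leader rewards at $t$ are at least $1-\delta$;
* $r_B(t,a_1,b_1)\ge0.9$ and $r_B(t,a_2,b_1)\in[0.3,0.4]$;
* $r_B(t,a,b)\le0.1$ for all $a$ and all $b\ne b_1$.

This event has a probability $\theta>0$ that does not depend on $n$. Call a state $s$ *pivotal* if

* $b_1$ strictly dominates the other follower actions in immediate reward;
* $r_A(s,a,b_1)\le0.1$ for all $a$, and $r_A(s,a_1,b_2)\ge0.9$;
* $r_B(s,a_1,b_2)\ge r_B(s,a_1,b_1)-\gamma_B\theta/(4e)$.

This event has a constant probability $\theta'>0$, and it implies $m_0(s)\le0.1$.

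Fix $s$ and condition on its being pivotal. Write $q_b=p(s,a_1,b)$, and represent $q_{b_2}$ by exponential variables $X_t$. Modify the baseline plan as follows. At $s$, use $(a_1,b_1)$. At a flexible state $t\ne s$, use $(a_1,b_1)$ if $X_t>1$, and $(a_2,b_1)$ otherwise.

Let $\rho_A,\rho_B$ be the planned rewards. The triples $(X_t,\rho_A(t),\rho_B(t))$ with $t\ne s$ are independent and identically distributed, and they are independent of $q_b$ for $b\ne b_2$. Moreover,

$$\mathbb E[(X_t-1)\rho_B(t)]\ge\tfrac\theta2\,\mathbb E(X_t-1)^+=\tfrac\theta{2e}.$$

Outside $s$, $\rho_A$ is at least the baseline reward minus $\delta$, and the baseline is independent of the transitions. Chebyshev's inequality now gives

$$q_{b_2}\cdot\rho_B\ge\bar\rho_B+\tfrac\theta{2e}-o(1),\qquad q_b\cdot\rho_B=\bar\rho_B+o(1)\quad(b\ne b_2),$$

$$\min\{q_{b_2}\cdot\rho_A,\ \bar\rho_A\}\ge\mu-\delta-o(1).$$

Let $V_A,V_B$ be the actual value functions under an admissible response. Since $n\sum_tq_b(t)^2=2+o(1)$, the Cauchy–Schwarz inequality and (2) give

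$$q_b\cdot V_i=q_b\cdot\rho_i+\tfrac{\gamma_i}{1-\gamma_i}\bar\rho_i+o(1).$$

At $s$, the follower's action value of $b_2$ therefore exceeds that of every other action by at least $\gamma_B\theta/(4e)-o(1)$. With probability tending to one, the follower plays $b_2$, and

$$V_A^*(s)\ge0.9+\frac{\gamma_A(\mu-\delta)}{1-\gamma_A}-o(1)\ge\kappa+0.6\ge m_0(s)+\kappa+\tfrac12.$$

**Step 4: conclusion.** By symmetry and Markov's inequality, the bound $V_A^*(s)\ge m_0(s)+\kappa+\frac12$ holds at $(\theta'-o(1))n$ states or more. At the other states, use $V_A^*\succcurlyeq V_A^{f^0\dagger}$ and (5). This gives

$$\overline{V_A^*}\ge\mu+\kappa+\theta'/2-o(1).$$

Together with (4), the theorem follows with $c=\theta'/4$. ∎

## Appendix F. Proof of Theorem 4

**Tests.** Introduce variables for the partial products of all monomials. These stay in $[0,1]$. We may then assume that the variables are $x_1,\dots,x_n$, that $U$ is the projection on the first $d$ of them, and that there is at least one constraint. Each constraint has one of two forms:

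* $\ell(x)\le0$, where $\ell$ is affine with linear coefficients in $[-1,1]$;
* $\alpha\beta\le\alpha'\beta'$, where $\alpha,\beta,\alpha',\beta'\in\{1,x_1,\dots,x_n\}$.

To constraint $k$ we attach affine forms $\ell^k_{ab}$ for $a\in\{0,1\}$ and $b\in\{1,2\}$. For the first kind, all four equal $\ell$. For the second kind,

$$\ell^k_{11}=\alpha,\qquad\ell^k_{01}=-\alpha',\qquad\ell^k_{02}=\beta,\qquad\ell^k_{12}=-\beta'.$$

For $y\in[0,1]$, put $\tau_k(x,y)=\max_b\,[y\,\ell^k_{1b}(x)+(1-y)\,\ell^k_{0b}(x)]$. We claim that

$$x\text{ satisfies constraint }k\iff\tau_k(x,y)\le0\text{ for some }y\in[0,1].\tag{6}$$

This is clear for the first kind. For the second kind, $\tau_k\le0$ means

$$y\alpha\le(1-y)\alpha'\quad\text{and}\quad(1-y)\beta\le y\beta'.$$

If $0<y<1$, multiplying gives $\alpha\beta\le\alpha'\beta'$. If $y\in\{0,1\}$, then $\alpha\beta=0$. Conversely, take $y=\alpha'/(\alpha+\alpha')$, or $y=1$ when $\alpha=\alpha'=0$.

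**The game.** Let $\mathcal A=\{0,1\}$ and $\mathcal B=\{1,2,3\}$, in this order. Write $\gamma=\gamma_B$ and $\nu=\gamma/(2n)$. Unspecified rewards are zero. There is an absorbing sink.

At a *variable state* $v_i$, for $1\le i\le n$, the follower receives the leader's action $a$ as reward, and play moves to the sink. Given $f$, put $x_i=f(1\mid v_i)$ and $\sigma=\sum_ix_i$. Then $W^f(v_i)=x_i$.

Let $0<\omega\le\nu$, and let $\ell(x)=\ell_0+\sum_i\ell_ix_i$ with $|\ell_i|\le1$ for $i\ge1$. An action pair *offers* $(\omega,\ell)$ if it gives the follower the reward $\omega\ell_0$, moves to each $v_i$ with probability $\omega(1+\ell_i)/\gamma$, and otherwise moves to the sink. These probabilities are nonnegative and sum to at most one. The follower's value of the offer is $\omega(\sigma+\ell(x))$.

At a *test state* $t_k$, the pair $(a,b)$ offers $(\nu,\ell^k_{ab})$, and action $3$ duplicates action $2$. Writing $\tau_k=\tau_k(x,f(1\mid t_k))$, we get

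$$W^f(t_k)=\nu(\sigma+\tau_k).$$

At a *clipping state* $c_k$, action $1$ offers $(\gamma\nu,0)$, and actions $2$ and $3$ move to $t_k$. With $\tau_k^+=\max\{\tau_k,0\}$,

$$W^f(c_k)=\gamma\nu(\sigma+\tau_k^+).$$

At an *output state* $o_j$, for $1\le j\le d$, put $y_j=f(1\mid o_j)$. The follower has the following options.

| Action | Effect | Follower's action value |
|---|---|---|
| $1$ | offers $(\gamma^2\nu,\,0)$ | $\gamma^2\nu\,\sigma$ |
| $2$ | offers $(\gamma^2\nu,\,a-x_j)$ | $\gamma^2\nu\,(\sigma+y_j-x_j)$ |
| $3$ | moves to a uniformly random $c_k$ | $\gamma^2\nu\,(\sigma+\operatorname{avg}_k\tau_k^+)$ |

The leader receives $1$ at $(o_j,a=1,b=1)$ and zero everywhere else.

**Verification.** No transition enters an output state, so the leader's value is zero at all other states. Action $1$ is optimal at $o_j$ exactly when $y_j\le x_j$ and all $\tau_k\le0$. Under either rule, $V_A^{f\dagger}(o_j)=y_j$ in that case, and $V_A^{f\dagger}(o_j)=0$ otherwise.

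If some $\tau_k>0$, the whole value function is zero. Otherwise $x$ is a solution by (6), and the outputs are dominated by $(x_1,\dots,x_d)\in U$. Conversely, given a solution $x$, the leader can pass all tests by (6) and choose any $y_j\in[0,x_j]$. She can always obtain zero by choosing $y=0$. Thus $\mathcal V={\downarrow}U\times\{0\}$.

Finally, a closed semialgebraic set is a finite union of sets of the form $\{q_{i1}\le0,\dots,q_{ik}\le0\}$ (Bochnak et al., 1998, Theorem 2.7.2). Such a union is the projection of the system $\sum_i\lambda_i=1$, $\lambda_iq_{ij}\le0$. If it is nonempty and has no two comparable points, it is the set of maximal points of its downward closure. ∎

## Appendix G. Proofs of Theorem 5 and Corollary 2

### G.1 Membership

Apply positive affine transformations to the rewards so that all values lie in $[0,1]$. For $\delta\in[0,1]$, consider the system with variables $f(a\mid s)$, $g(b\mid s)$, $v(s)$ and $w(s)$ that states the following:

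* $f$ is a policy and $g$ is a deterministic policy;
* $v$ and $w$ solve the leader's and the follower's evaluation equations for $(f,g)$;
* for all $s$ and $c$,
$$r_B(s,f(s),c)+\gamma_B\,p(s,f(s),c)\cdot w\le w(s)-\delta\sum_{b>c}g(b\mid s).$$

Let $\mathcal V_\delta$ be the projection of its solution set on $v$. It is compact and grows as $\delta$ decreases. Let $\mathsf D(\delta,\delta')$ be the statement that some $v\in\mathcal V_\delta$ dominates every element of $\mathcal V_{\delta'}$.

If $\delta$ and $\delta'$ are defined by systems of polynomial size, a chain decides $\mathsf D(\delta,\delta')$. Its first $|\mathcal S|$ steps compute $z_s=\max\{v'(s):v'\in\mathcal V_{\delta'}\}$. Its last system requires the final variable to equal $1$, together with $v\in\mathcal V_\delta$ and $v(s)\ge z_s$ for all $s$.

Under the strong rule, an SSE exists exactly when $\mathsf D(0,0)$ holds.

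Under the ordered rule, $\mathcal V=\bigcup_{\delta>0}\mathcal V_\delta$. Let $I$ be the set of $\delta\in(0,1]$ such that some $v\in\mathcal V_\delta$ dominates all of $\mathcal V$. An SSE exists exactly when $I\ne\emptyset$. The set $I$ is an initial interval of $(0,1]$, and it is defined by a formula of polynomial length with two quantifier blocks. If it is nonempty, its right endpoint is a nonzero root of one of the polynomials in (F4). Hence $I\ne\emptyset$ if and only if $\delta_1=2^{-E-1}$ belongs to $I$.

Next, let $J$ be the set of $\delta'\in(0,1]$ for which $\mathsf D(\delta_1,\delta')$ fails. By compactness of $\mathcal V_{\delta_1}$, we have $\delta_1\in I$ if and only if $J=\emptyset$. The set $J$ is also an initial interval. It has a two-block definition of polynomial length, with $\delta_1$ given by repeated squaring. A second application of (F4) yields $\delta_2=2^{-E'-1}$ such that $J=\emptyset$ if and only if $\delta_2\notin J$.

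Thus an SSE exists exactly when $\mathsf D(\delta_1,\delta_2)$ holds. Both numbers are defined by systems of polynomial size.

### G.2 Hardness

Let a chain be given with $z_m^*\in\{0,1\}$. We first turn it into one lexicographic maximization, then into one linear maximization, and finally into a game.

**A lexicographic maximum.** Form the system consisting of $z_m(1-z_m)\le0$ and of $z_iq\le0$ for every $i$ and every constraint $q\le0$ of $\Phi_i$. Let $Z\subseteq[0,1]^m$ be the projection of its solution set on $z$. The set $Z$ is compact.

A point $z$ belongs to $Z$ exactly when $z_m\in\{0,1\}$ and, for each $i$, either $z_i=0$ or $(z_1,\dots,z_i)$ extends to a solution of $\Phi_i$. Hence $z^*$ is the lexicographically largest point of $Z$.

**Weights that reveal the last coordinate.** Let $Z'=\{z\in Z:z_m\ne z_m^*\}$. This set is compact, because $z_m\in\{0,1\}$ on $Z$. Define

$$\Omega=\{M\in\mathbb R^m:\ \exists z\in Z\ \ \forall z'\in Z'\quad M\cdot z>M\cdot z'\}.$$

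If $M\in\Omega$, every maximizer of $M\cdot z$ on $Z$ has last coordinate $z_m^*$.

Say that a property of $M$ holds *eventually* if it holds when $M_m$ is large enough, then $M_{m-1}$ is large enough given $M_m$, and so on down to $M_1$. Finitely many eventual properties can be satisfied together. We claim that $M\in\Omega$ eventually.

Let $Z_i'$ consist of the points of $Z'$ that agree with $z^*$ before coordinate $i$, and put

$$h_i(z)=\sum_{j\ge i}M_j(z_j^*-z_j).$$

We show by downward induction that $h_i>0$ on $Z_i'$. For $i=m$, any $M_m>0$ works. For the inductive step, note that $z_i\le z_i^*$ on $Z_i'$. The compact set $\{z\in Z_i':h_{i+1}(z)\le0\}$ is disjoint from $Z_{i+1}'$, so $z_i^*-z_i$ is bounded below on it by a positive number. Every sufficiently large $M_i$ therefore works. The case $i=1$ proves the claim.

**Explicit weights.** The set $\Omega$ has a two-block definition whose length is polynomially bounded, whichever value $z_m^*$ takes. Take $E$ from (F4) for this bound, and put

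$$H=2^{E+1},\qquad\widehat M_i=H^{E^{m-i}}.$$

Let $P$ be a nonzero polynomial in the quantifier-free description of $\Omega$. Eventually, $P(M)$ has the sign of the coefficient of its lexicographically largest monomial, where $M_1$ is the most significant variable.

All exponents of $P$ are less than $E$. The substitution $M_i=X^{E^{m-i}}$ therefore sends distinct monomials to distinct powers of $X$ and preserves their order. The resulting univariate polynomial has the same coefficients as $P$. By Cauchy's bound, its sign at $X=H$ is the sign of its leading coefficient.

Thus every such $P$ has its eventual sign at $\widehat M$, and so $\widehat M\in\Omega$. The normalized weights $w_i=\widehat M_i/\widehat M_1$ have the form $2^{-k_i}$, where $k_i\ge0$ has $O(m\log E)$ bits. They are defined by a system computable in polynomial time.

**The game.** Let

$$U=\Bigl\{\Bigl(\lambda\,\frac{1+\sum_iw_iz_i}{m+1},\ \ \lambda z_m+1-\lambda\Bigr):z\in Z,\ \lambda\in\{0,1\}\Bigr\}.$$

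This is a projection of a system of polynomial size, and it contains $(0,1)$. Every point of $U$ with the largest first coordinate has $\lambda=1$ and second coordinate $z_m^*$. Hence $U$ has a greatest element if and only if $z_m^*=1$. The game of Theorem 4 has an SSE exactly in this case.

### G.3 The Inclusions

Consider a polynomial-time machine with an oracle for feasibility of quadratic systems with integer coefficients. Unroll it into a circuit of NAND gates and oracle gates, padding the queries to a fixed format. We turn each gate into one step of a chain.

A NAND gate becomes the system $z_i=1-z_jz_k$. An oracle gate becomes the system consisting of $z_i=1$ and the queried constraints, whose coefficients are linear in earlier bits. Its output is $1$ if the query is feasible and $0$ otherwise. Hence $\mathrm P^{\exists\mathbb R}\subseteq\mathrm{Opt}\mathbb R$.

By Section G.1, the existence of an SSE is an $\exists\forall$ sentence. Section G.2 then gives $\mathrm{Opt}\mathbb R\subseteq\exists\forall\mathbb R$. Appending the step $z_{m+1}=1-z_m$ shows that $\mathrm{Opt}\mathbb R$ is closed under complement, so it also lies in $\forall\exists\mathbb R$. ∎

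### G.4 Proof of Corollary 2

Given a system, add a variable constrained to equal $1$, project on it, and apply Theorem 4 with $d=1$. The resulting game always has an SSE. Its value $V_A^*(o_1)$ is $1$ if the system is feasible and $0$ otherwise.

Let $f'$ play action $0$ everywhere. Then $V_A^{f'\dagger}=0$ and $Q_A^{f'\dagger}(\cdot,f)=V_A^{f\dagger}$. A strict improvement therefore exists exactly when the system is feasible.

For the second claim, encode 3SAT by the constraints $x_i\le x_i^2$ and linear clause constraints. The game then has a rational SSE, since the probabilities chosen in the proof of (6) are rational. A rational policy can be evaluated in polynomial time by linear programming. If its value function is within $1/2$ of $\mathcal{PV}$, its value at $o_1$ is positive exactly when the formula is satisfiable. ∎
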